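\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{tabularx}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Recovering the preferential attachment function from one network snapshot up to the largest degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The attachment function $A_k$ of a growing network can be read off a single snapshot by comparing the number of nodes of degree above $k$ with the number of nodes of degree $k$. Pham, Sheridan and Shimodaira proved the underlying formula for fixed $k$, assuming that $A_k$ is monotone and that the normalizing constant concentrates. Their estimator PAFit-oneshot, however, uses the formula at the largest degrees of the snapshot. We prove the formula without either assumption, for a class that includes all sublinear and all affine attachment functions, and uniformly over every degree that is exceeded by a diverging expected number of nodes. This range cannot be enlarged in general. The formula extends to the whole scale of the maximum degree if and only if $\sum_k A_k^{-2}=\infty$. As consequences, we find the asymptotic probability that a given degree is observed, locate the onset of the waterfall artefact, and determine when the selection correction of PAFit-oneshot is consistent.
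\end{abstract}

\section{Introduction}

Under preferential attachment (PA), a node of degree $k$ receives new edges at a rate proportional to a number $A_k$. The function $k\mapsto A_k$ determines the shape of the degree distribution: affine functions give power laws, while sublinear powers give stretched exponentials~\cite{bollobas,rudas}. These forms differ most at large degrees, so it is there that an estimate of $A_k$ is most informative.

Many networks are recorded only once. Let $n_k(t)$ and $n_{>k}(t)$ count the nodes of degree $k$ and of degree greater than $k$ at time-step $t$. The main theorem of Pham, Sheridan and Shimodaira~\cite{pss} states that, in their Simple Growth model,
\begin{equation}\label{eq:old}
A_k=\lambda\,\frac{\E n_{>k}(t)}{\E n_k(t)}+o(1)\qquad\text{for fixed $k$, as } t\to\infty,
\end{equation}
where $\lambda$ is a constant. The theorem assumes that $A_k$ is non-decreasing and that $t^{-1}\sum_kA_kn_k(t)$ concentrates at rate $t^{-1/2}\log t$. The second assumption is verified there only for affine and constant functions. The same authors observed that the empirical ratio $n_{>k}/n_k$ collapses at large $k$, which they named the waterfall artefact. Their method PAFit-oneshot repairs it by dividing by the probability that degree $k$ is observed.

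For fixed $k$ this probability tends to one. The artefact and its correction therefore concern degrees that grow with $t$, about which Eq.~(\ref{eq:old}) says nothing. Additive error bounds of the usual size do not help, since $\E n_k(t)$ may tend to zero at these degrees. To our knowledge, relative estimates in this range have been available only for affine or constant $A_k$, where the normalizing constant is explicit.

We make two contributions. The main one, in Section~\ref{sec:formula}, is a version of Eq.~(\ref{eq:old}) with a relative error that is uniform in $k$ over an optimal range. Its hypotheses involve only the parameters of the model. The second, in Sections~\ref{sec:baseline} and~\ref{sec:bin}, is an analysis of the one-snapshot estimators over this range. For convergent node rates, it answers two questions raised in the conclusion of~\cite{pss}: how the selection probability behaves, and where the uncorrected estimator begins to fail.

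\section{Model and Main Results}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:formula} contains the main theorem. Sections~\ref{sec:baseline} and~\ref{sec:bin} treat the estimators, and Section~\ref{sec:related} reviews earlier work. The recurring symbols are collected in Table~\ref{tab:notation}.

\begin{table}[h]
\caption{Main notation. The argument $t$ is omitted when it is clear.\label{tab:notation}}
\centering
\begin{tabularx}{\textwidth}{l X}
\hline
\textbf{Notation} & \textbf{Meaning}\\ \hline
$G_t$, $N(t)$ & The network at time-step $t$ and its number of nodes\\
$p(t)$, $p$ & The node rate and its limit\\
$d_j(t)$ & Degree of node $j$ in $G_t$\\
$H(t)=\sum_kA_kn_k(t)$ & Total attachment weight\\
$\lambda$ & Malthusian parameter, defined by Eq.~(\ref{eq:malthus})\\
$Q_k=\prod_{i=0}^kA_i/(A_i+\lambda)$ & Limiting fraction of nodes of degree above $k$\\
$M_k(t)=ptQ_k$ & Predicted value of $n_{>k}(t)$\\
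$\nu_k(t)=\lambda M_k(t)/A_k$ & Predicted value of $n_k(t)$\\
$p_k(t)=\Prob(n_k(t)>0)$ & Selection probability\\
$(x)_r$ & Falling factorial $x(x-1)\cdots(x-r+1)$\\ \hline
\end{tabularx}
\end{table}

\subsection{The Simple Growth model}\label{sec:model}

We use the model of~\cite{pss}. The network $G_1$ consists of two isolated nodes, and step $t\ge1$ turns $G_t$ into $G_{t+1}$. With probability $p(t)\in(0,1)$, independently of the past, the step adds an isolated node. Otherwise it adds an edge, whose target is node $j$ with probability $A_{d_j(t)}/H(t)$. Degree always means in-degree, so the sources of the edges play no role. All $A_k$ are positive.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $\{A_k\}$, on $\{p(t)\}$ and on the order of the moment being taken, but not on $k$ or $t$.

\subsection{A formula for $A_k$ that is uniform in the degree}\label{sec:formula}

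The following lemma, proved in Appendix~\ref{app:main}, gives all joint factorial moments of $n_k$ and $n_{>k}$ with a small relative error. It does not require $\nu_k$ to be bounded away from zero.

\begin{lemma}\label{lem:main}
Under assumptions (a) and (b) below, there is $\gamma>0$ with the following properties. Fix integers $r_1,r_2\ge0$ and put
\[
R_k(t)=\frac{\E\big[(n_k)_{r_1}(n_{>k})_{r_2}\big]}{\nu_k^{r_1}M_k^{r_2}}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $M_k\ge1$, then $|R_k(t)-1|\le CM_k^{-\gamma}$.
\item If $l<k$ and $M_k\ge1$, then $\E[n_ln_k]\le(1+CM_k^{-\gamma})\nu_l\nu_k$.
\item If $\sum_kA_k^{-2}=\infty$, then for every $b>0$ we have $\sup_{k:M_k(t)\ge b}|R_k(t)-1|\to0$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

The two assumptions, which are in force throughout the paper, are:
\begin{enumerate}[label=(\alph*)]
\item $p(t)=p+O(t^{-\delta})$ for some $p\in(0,1)$ and some $\delta\in(0,1/2)$.
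\item There is a number $\lambda>\beta:=\limsup_kA_k/k$ such that
\begin{equation}\label{eq:malthus}
\sum_{k\ge0}\prod_{i=0}^k\frac{A_i}{A_i+\lambda}=\frac{1-p}{p}.
\end{equation}
\end{enumerate}

Assumption (a) is weaker than the rate $O(t^{-1/2}\log t)$ required in~\cite{pss}. Assumption (b) is a Malthusian condition in the spirit of~\cite{rudas,csv}. For finite $\beta$, the series in Eq.~(\ref{eq:malthus}) is finite and continuous in $\lambda>\beta$, and decreases to zero. Hence (b) holds for every $p$ if the series diverges as $\lambda\downarrow\beta$. This is so for every function with $A_k=o(k)$, monotone or not. It is also so when $A_k=\beta k+O(1)$ with $\beta>0$, since the terms at $\lambda=\beta$ are then of order $1/k$.

We do not claim that (b) follows from the hypotheses of~\cite{pss}. It does cover the cases in which those hypotheses were verified, the sublinear and linear functions for which they were conjectured, and all the functions simulated there.

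To show that our range of degrees is sharp we need one more estimate, proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
If $\sum_kA_k^{-2}<\infty$, then $\E n_{>k}(t)\le CM_k(t)^2$ for all $k$ and $t$.
\end{lemma}

We can now state the main theorem. Denote the relative error of the one-snapshot formula by
\[
\Delta_k(t)=\left|\frac{\lambda}{A_k}\,\frac{\E n_{>k}(t)}{\E n_k(t)}-1\right|,
\]
with $\Delta_k(t)=\infty$ if $\E n_k(t)=0$.

\begin{theorem}\label{thm:main}
Assume (a) and (b).
\begin{enumerate}[label=(\roman*)]
\item There are positive constants $\gamma$, $C$ and $b_0$ such that, for all $k$ and $t$ with $M_k(t)\ge b_0$,
\[
\Delta_k(t)\le CM_k(t)^{-\gamma}.
\]
\item The limit
\begin{equation}\label{eq:edge}
\lim_{t\to\infty}\ \sup_{k:M_k(t)\ge b}\Delta_k(t)=0
\end{equation}
holds for every $b>0$ if and only if $\sum_kA_k^{-2}=\infty$.
\item If $A_k=k+1$ and $p(t)=p$, then Eq.~(\ref{eq:edge}) holds for no $b>0$.
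\end{enumerate}
\end{theorem}

For fixed $k$, part (i) gives Eq.~(\ref{eq:old}). More generally, it gives the formula whenever $M_k(t)\to\infty$. By Lemma~\ref{lem:main}(i) and the monotonicity of $n_{>k}(t)$ in $t$, this condition is equivalent to $\E n_{>k}(t)\to\infty$. Part (iii) shows that it cannot be replaced by any fixed lower bound on $M_k(t)$.

\begin{proof}
Since $\lambda M_k=A_k\nu_k$, part (i) and the sufficiency in part (ii) follow from Lemma~\ref{lem:main} with $(r_1,r_2)=(1,0)$ and $(0,1)$.

For the necessity, suppose that $\sum_kA_k^{-2}<\infty$ and that Eq.~(\ref{eq:edge}) holds for some $b<1$. Choose $b'>1$ such that $\E n_{>k}\ge M_k/2$ whenever $M_k\ge b'$. Let $k_1$ and $k_2$ be the largest degrees with $M_k\ge b'$ and $M_k\ge b$, respectively. Both tend to infinity with $t$, and $M_{k-1}/M_k=1+\lambda/A_k\to1$ as $k\to\infty$. Thus $M_{k_1}\to b'$ and $M_{k_2}\to b$. Uniformly in $k_1<k\le k_2$, Eq.~(\ref{eq:edge}) gives
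\[
\log\frac{\E n_{>k-1}}{\E n_{>k}}=\log\Big(1+(1+o(1))\frac{\lambda}{A_k}\Big)=(1+o(1))\log\frac{M_{k-1}}{M_k}.
\]
Summing over $k$ yields $\E n_{>k_2}\ge b/2-o(1)$. For small $b$ this contradicts Lemma~\ref{lem:tail}.

In part (iii) we have $H(t)=t+1$ and $\lambda=1/(1-p)$. Let $d(t)$ be the degree of one of the two initial nodes. We claim that
\begin{equation}\label{eq:simon}
\frac{k+1}{\lambda}\E n_k(t)-\E n_{>k}(t)=2(1-p)\big[(k+1)\Prob(d(t)=k)-\Prob(d(t)>k)\big].
\end{equation}
Indeed, the two sides agree at $t=1$. Conditioning on one step shows that each of them solves
\[
u_k(t+1)=u_k(t)+\frac{k+1}{\lambda(t+1)}\big(u_{k-1}(t)-u_k(t)\big),\qquad u_{-1}(t)=-2(1-p).
\]
Suppose that Eq.~(\ref{eq:edge}) holds for some $b$. Here $M_k\asymp tk^{-\lambda}$. If $x$ is small and $0<x'<x$, then $M_k$ is bounded and exceeds $\max(b,1)$ for $x't^{1/\lambda}\le k\le xt^{1/\lambda}$ and large $t$. On this range the left side of Eq.~(\ref{eq:simon}) therefore tends to zero uniformly. Dividing by $k+1$ and summing, we obtain
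\[
1\ge\Prob\big(d(t)>xt^{1/\lambda}\big)\log(x/x')-o(1).
\]
As $x'$ is arbitrary, $\Prob(d(t)>xt^{1/\lambda})\to0$. On the other hand,
\[
\E[d(t)+1]=\prod_{s=2}^t\Big(1+\frac1{\lambda s}\Big)\asymp t^{1/\lambda},\qquad
\E[(d(t)+2)_2]=2\prod_{s=2}^t\Big(1+\frac2{\lambda s}\Big)\asymp t^{2/\lambda}.
\]
For small $x$ this contradicts the Paley--Zygmund inequality.
\end{proof}

\subsection{The baseline method and the selection correction}\label{sec:baseline}

At an observed degree $k$, the baseline estimator of~\cite{gao,pss} and the corrected estimator of~\cite{pss} are
\[
\hat A_k^{\mathrm{base}}=\frac{n_{>k}}{n_k},\qquad \hat A_k^{\mathrm{corr}}=\frac{n_{>k}}{n_k\,p_k}.
\]
PAFit-oneshot approximates $\hat A_k^{\mathrm{corr}}$ by simulating $p_k$. We call an estimator $\hat A_k$ \emph{consistent} along a sequence $k=k(t)$ if, conditionally on $n_k(t)>0$, the ratio $\lambda\hat A_k/A_k$ tends to one in probability.

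\begin{theorem}\label{thm:est}
Let $k=k(t)$ satisfy $M_k(t)\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $p_k=(1+o(1))(1-e^{-\nu_k})$. If $\nu_k\to\nu\in(0,\infty)$, then $n_k$ converges in law to $\mathrm{Poisson}(\nu)$.
\item $\hat A_k^{\mathrm{base}}$ is consistent if and only if $\nu_k\to\infty$.
\item $\hat A_k^{\mathrm{corr}}$ is consistent if and only if the sequence $\nu_k$ has no limit point in $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $\nu_k\to\nu\in[0,\infty]$. We use Lemma~\ref{lem:main}(i) in each case. If $\nu=\infty$, Chebyshev's inequality gives $n_k/\nu_k\to1$ in probability. If $0<\nu<\infty$, the factorial moments give the Poisson limit. If $\nu=0$, the inequalities
\[
\E n_k-\E(n_k)_2\le\Prob(n_k=1)\le p_k\le\E n_k
\]
give $p_k\sim\Prob(n_k=1)\sim\nu_k$. This proves (i).

Put $Z=n_{>k}/M_k$. Expanding the square, Lemma~\ref{lem:main}(i) gives $\E(Z-1)^2=o(1)$ and $\E[n_k(Z-1)^2]=o(\nu_k)$. Hence $\E[(Z-1)^2\one_{n_k>0}]=o(p_k)$, so $Z\to1$ in probability conditionally on $n_k>0$. Now
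\[
\lambda\hat A_k^{\mathrm{base}}/A_k=Z\,\nu_k/n_k .
\]
If $\nu=\infty$, this tends to one, and so does $p_k$. If $\nu=0$, it is asymptotic to $p_k$, which tends to zero. If $0<\nu<\infty$, its conditional limit law is non-degenerate. This proves (ii) and (iii).
\end{proof}

The waterfall thus begins where the number of nodes above degree $k$ falls to the order of $A_k/\lambda$. Well beyond that point, the baseline estimator is too small by the factor $\nu_k$, and the selection correction removes this factor. In the transitional window $\nu_k\asymp1$, Poisson noise remains.

\subsection{Binning}\label{sec:bin}

Pooling degrees into bins, as is done in~\cite{pss}, removes this noise. The next result shows that no selection correction is then needed, provided that the numerator runs over all degrees of the bin, observed or not.

\begin{theorem}\label{thm:bin}
Let $B=B(t)$ be a finite set of degrees with $\min_{k\in B}M_k\to\infty$ and $\nu_B:=\sum_{k\in B}\nu_k\to\infty$. Put $\bar A_B=\sum_{k\in B}A_k\nu_k/\nu_B$. Then
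\[
\frac{\lambda}{\bar A_B}\,\frac{\sum_{k\in B}n_{>k}}{\sum_{k\in B}n_k}\to1\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}(i), $\|n_{>k}-M_k\|_2=o(M_k)$ uniformly on $B$. So the numerator is asymptotic in probability to $\sum_{k\in B}M_k=\bar A_B\nu_B/\lambda$. By Lemma~\ref{lem:main}(i) and (ii), the denominator has mean $(1+o(1))\nu_B$ and second factorial moment at most $(1+o(1))\nu_B^2$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Related work}\label{sec:related}

For fixed $k$, the limiting degree distribution under a general attachment function was obtained for trees by Rudas, T\'oth and Valk\'o~\cite{rudas}. Gao et al.~\cite{gao} introduced the baseline estimator for trees and proved its consistency, again for fixed $k$. With a constant node rate, the degrees in the Simple Growth model form the urn scheme of Chung, Handjani and Jungreis~\cite{chj}. Choi, Sethuraman and Venkataramani~\cite{csv} proved a strong law for this scheme when $A_k=o(k)$, so Eq.~(\ref{eq:old}) in that case already follows from their work. Banerjee, Bhamidi and Carmichael~\cite{bbc} obtained polynomial rates for trees, in an additive norm that gives degree $k$ the weight $2^{-k}$. Our Lemma~\ref{lem:good} is a high-moment relative of their rate for continuous-time branching processes.

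Growing degrees have been studied in detail under linear attachment. Bollob\'as et al.~\cite{bollobas} treated $k\le t^{1/15}$. For the linear tree, Szyma\'nski's estimates give $\E n_k$ and $\E n_{>k}$ up to $O(1)$; they are recalled by Brightwell and Luczak~\cite{bl}, who proved concentration over the optimal ranges up to logarithmic factors. Alves, Ribeiro and Sanchis~\cite{ars} allowed varying node rates. These works use a closed recursion for the expected counts, which is lost when $A_k$ is nonlinear.

The series $\sum_kA_k^{-2}$ is known to govern the existence of persistent hubs. This was found by Dereich and M\"orters~\cite{dm} and developed by Banerjee and Bhamidi~\cite{bb}, and both papers also study the maximum degree. Theorem~\ref{thm:main}(ii) shows that the same series governs the one-snapshot formula.

Our proofs use the classical embedding of urns in continuous time, due to Athreya and Karlin~\cite{ak} and to Rubin (see~\cite{davis}), and Stone's decomposition of the renewal measure~\cite{asmussen}. The difficulty is that the embedded process is observed at a random time, whose fluctuations can be far longer than the time $1/A_k$ that a node spends at degree $k$. We deal with this by the change of variables in Appendix~\ref{app:change}.

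\section{Illustrative Examples}

Consider $A_k=\max(k,1)^\alpha$ with $0<\alpha<1$. Then $-\log Q_k\sim\lambda k^{1-\alpha}/(1-\alpha)$, so $M_k(t)$ crosses one at
\[
k\sim\big((1-\alpha)\lambda^{-1}\log t\big)^{1/(1-\alpha)}.
\]
Equation~(\ref{eq:edge}) holds for every $b$ exactly when $\alpha\le1/2$. The waterfall begins where $M_k\asymp A_k$. It therefore affects the degrees of the top nodes, whose number is of order $(\log t)^{\alpha/(1-\alpha)}$.

For $\alpha=1$, Eq.~(\ref{eq:malthus}) reads $\lambda/(\lambda^2-1)=(1-p)/p$, and $Q_k\sim\Gamma(1+\lambda)k^{-\lambda}/(1+\lambda)$. The one-snapshot formula holds for $k=o(t^{1/\lambda})$. Within this range, the baseline estimator is consistent only for $k=o(t^{1/(1+\lambda)})$. The first experiment of~\cite{pss} has $p=1/2$, so that $\lambda=(1+\sqrt5)/2$. The two exponents are then about $0.618$ and $0.382$.

\section{Conclusion}

We have shown that the one-snapshot formula holds at every degree that is exceeded by a diverging expected number of nodes, and that $\sum_kA_k^{-2}$ decides whether it holds on the whole scale of the maximum degree. The same estimates locate the waterfall artefact and justify the selection correction beyond it.

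Several questions remain. We have not optimized $\gamma$; for fixed $k$ our rate is weaker than the one that~\cite{pss} derives from its concentration assumption. Theorem~\ref{thm:est} concerns the exact selection probability, and we have not analyzed the Monte Carlo iteration that approximates it. Finally, assumption (b) excludes superlinear attachment and condensation.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

\subsection{Continuous time}

Let $\xi_s$ be the indicator that step $s$ adds a node; we call these variables the coins. The node added at step $s$ gets label $s$, and the initial nodes get labels $-1$ and $0$. Give each label $j$ independent exponential waiting times $w_{j,i}$ of rate $A_i$, $i\ge0$. We define clock times $\sigma_s$, starting from $\sigma_{-1}=\sigma_0=\sigma_1=0$. Node $j$ \emph{rings} at the times $\sigma_j+w_{j,0}+\dots+w_{j,i}$, $i\ge0$. If $\xi_s=1$, then $\sigma_{s+1}=\sigma_s$. If step $s$ is the $m$-th edge step, then $\sigma_{s+1}$ is the $m$-th smallest ring of the nodes of $G_s$, and the owner of that ring receives the edge.

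By lack of memory this produces the Simple Growth model, and almost surely no two rings coincide. Note that $\sigma_j$ depends only on the coins and on the waiting times of labels below $j$. Let $\F_s$ be generated by $(G_i,\sigma_i)_{i\le s}$. Given $\F_s$, we may \emph{restart} the construction from $G_s$ with fresh waiting times.

Let $X_d$ be the birth process with rates $A_i$ started from $d$. Fix $\theta\in(\beta,\lambda)$. Since $A_i\le\theta(i+C)$, the process $X_d$ is dominated by a Yule process of rate $\theta$ with $d+C$ ancestors. Hence
\begin{equation}\label{eq:yule}
\|X_d(u)\|_q\le C(d+1)e^{\theta u}\qquad\text{for every }q\ge1.
\end{equation}

The \emph{parent} of a node is the target of the last edge added before its birth, if there is one. Given constants $\kappa,c_0>0$, call time-step $s$ \emph{good} if
\begin{enumerate}[label=(G\arabic*)]
\item $|\sigma_s-\sigma_i-\lambda^{-1}\log(s/i)|\le s^{-\kappa}$ for all $s/2\le i\le s$;
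\item $n_0(s)\ge c_0s$;
\item in $G_s$, every node has degree at most $s^{1-\kappa}$ and at most $s^{1-\kappa}$ children.
\end{enumerate}
Otherwise call it \emph{bad}. These events belong to $\F_s$. We say that an event has \emph{overwhelming probability} if its complement has probability $O(s^{-a})$ for every $a$.

\begin{lemma}\label{lem:good}
There are $\kappa\in(0,\delta]$ and $c_0>0$ such that $s$ is good with overwhelming probability.
\end{lemma}

\begin{proof}
Restart at $n=\lceil\sqrt s\,\rceil$ and shift the clock so that $\sigma_n=0$. Norms are conditional on $\F_n$, with $q\ge2$, and the bounds are uniform in $G_n$. Let $V(u)$ and $D(u)$ count the nodes and edges added after the restart up to clock time $u$. Put $T(u)=n+V(u)+D(u)=\max\{i:\sigma_i\le u\}$ and $\rho=p/(1-p)$.

\emph{A renewal equation.} By (a) and Hoeffding's inequality,
\[
K=\sup_{i\ge n}\,i^{\delta-1}\Big|\sum_{l=n}^{i-1}(\xi_l-p)\Big|
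\]
has all moments bounded uniformly in $n$. We have $V=\rho D+\omega$ with $|\omega|\le CKT^{1-\delta}$. In particular $T\le C(n+D+K^{1/\delta})$. The total rate is at most $CT$, so given the coins, $D$ is dominated by a Yule process. Thus $\|T(u)\|_q$ is locally bounded in $u$.

Let $g(u)=\E X_0(u)$, and let $D_0(u)$ count the rings of the nodes of $G_n$ in $(0,u]$. Write $X^{(j)}$ for the birth process of node $j$. Then
\[
D(u)=D_0(u)+\int_0^uV(u-v)\,dg(v)+\Xi(u),\qquad
\Xi(u)=\sum_{j\ge n}\xi_j\one_{\sigma_j\le u}\big(X^{(j)}-g\big)(u-\sigma_j).
\]
Since $g(u)=\sum_k\Prob(w_{0,0}+\dots+w_{0,k}\le u)$, the measure $F(dv)=\rho e^{-\lambda v}dg(v)$ has a density and total mass $\rho\sum_kQ_k=1$. It has an exponential moment by Eq.~(\ref{eq:yule}). The function $Z(u)=e^{-\lambda u}V(u)$ solves $Z=F*Z+z_0+z_1$, where
\[
z_0(u)=\rho e^{-\lambda u}D_0(u),\qquad z_1(u)=e^{-\lambda u}\big(\rho\,\Xi(u)+\omega(u)\big).
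\]
Therefore $Z=U*(z_0+z_1)$, with $U=\sum_{i\ge0}F^{*i}$.

We use Stone's decomposition in the following form~\cite[Theorem~VII.2.10]{asmussen}. If $F$ has a density, mean $\bar m$ and an exponential moment, then $U=U_1+U_2$, where $U_1$ has a bounded density $1/\bar m+O(e^{-cu})$ and $U_2$ is finite with $U_2([u,\infty))=O(e^{-cu})$.

\emph{Moment bounds.} Fix $u_*$ and put $\Lambda=\sup_{u\le u_*}e^{-\lambda u}\|T(u)\|_q\ge1$. If we reveal the coins and then the waiting times label by label, $\Xi(u)$ is a sum of martingale differences. For $u\le u_*$, the Burkholder--Rosenthal inequality and Eq.~(\ref{eq:yule}) give
\begin{align*}
\|\Xi(u)\|_q^2&\le C\Big\|\sum_{j\ge n}\xi_j\one_{\sigma_j\le u}e^{2\theta(u-\sigma_j)}\Big\|_q\\
&\le Ce^{\theta u}\Big\|V(u)+\theta\int_0^ue^{\theta(u-v)}V(v)\,dv\Big\|_q\le C\Lambda e^{(\theta+\lambda)u}.
\end{align*}
H\"older's inequality gives $\|\omega(u)\|_q\le C(\Lambda e^{\lambda u})^{1-\delta}$, and Eq.~(\ref{eq:yule}) gives $\|D_0(u)\|_q\le Cne^{\theta u}$. So for some $\kappa_1>0$ independent of $q$,
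\[
\|z_0(u)\|_q\le Cne^{-\kappa_1u},\qquad\|z_1(u)\|_q\le C\Lambda^{1-\delta}e^{-\kappa_1u}.
\]
Since $T=n+V/p-\omega/\rho$ and $Z=U*(z_0+z_1)$, it follows that $\Lambda\le C(n+\Lambda^{1-\delta})$. Hence $\Lambda\le Cn$, uniformly in $u_*$. Stone's decomposition now yields $\kappa_2>0$, independent of $q$, such that
\begin{equation}\label{eq:W}
\|e^{-\lambda u}T(u)-W\|_q\le Cne^{-\kappa_2u},\qquad W=\frac1{p\bar m}\int_0^\infty(z_0+z_1)\,du.
\end{equation}

\emph{The size of $W$.} All the remaining assertions hold with overwhelming probability. We have $N(n)\ge pn/2$, so at least $pn/4$ nodes of $G_n$ have degree at most $4/p$. They ring in $(0,1]$ independently, with probabilities bounded below. Thus $D_0(1)\ge cn$ and $\int z_0\ge cn$. Also $\|\int z_1\|_q\le Cn^{1-\delta}$ and $\|W\|_q\le Cn$ for every $q$. By Markov's inequality, $cn\le W\le ns^{1/8}$.

\emph{Goodness.} Put $u_0=(\log s)/(4\lambda)$. Apply Markov's inequality to Eq.~(\ref{eq:W}) on a grid of mesh at most $1/s$ in $[u_0,4u_0]$, and use the monotonicity of $T$. For some $\kappa_3>0$ this gives
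\[
T(u)=We^{\lambda u}\big(1+O(s^{-\kappa_3})\big)\qquad\text{for all }u\in[u_0,4u_0].
\]
In particular $T(u_0)<s/2$ and $T(4u_0)>s$. As $T(\sigma_i-)<i\le T(\sigma_i)$, we get $i=We^{\lambda\sigma_i}(1+O(s^{-\kappa_3}))$ for $s/2\le i\le s$. This is (G1) for any $\kappa<\kappa_3$.

Under (G1), every $j\in[s/2,s)$ with $\xi_j=1$ and $w_{j,0}>1+\lambda^{-1}\log2$ has degree zero in $G_s$. These conditions are independent over $j$, which gives (G2).

Finally, $\sigma_s\le u_1:=\lambda^{-1}\log(Cs/n)$. For $d\le n$, Eq.~(\ref{eq:yule}) gives $\|X_d(u_1)\|_q\le Cs^{(1+\theta/\lambda)/2}$. By a union bound, all degrees in $G_s$ are at most $s^{1-2\kappa}$ if $\kappa$ is small. No run of node steps before $s$ is longer than $\log^2s$, and (G3) follows.
\end{proof}

\subsection{A change of variables}\label{app:change}

Fix $t$, and let $\tau$ be the first ring after $\sigma_t$ of a node of $G_t$. Restart at some $s\le t$, condition on the coins, and \emph{tag} a set $J$ of at most $r$ nodes of $G_t$. For $j\in J$, let $x_j$ be the waiting time from $\sigma_{j\vee s}$ to the next ring of $j$, and put
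\[
\eta_j=\tau-\sigma_{j\vee s},\qquad y_j=\eta_j-x_j.
\]
Let $d(j)$ be the degree of $j$ in $G_s$, with $d(j)=0$ if $j\ge s$. The difference $d_j(t)-d(j)$ is the number of rings of $j$ after the restart and strictly before $\tau$. So $d_j(t)$ is a function of $y_j$ and of the waiting times of $j$ that follow $x_j$. If $y_j$ is replaced by $a-x_j$ with a constant $a\ge0$, this function has the law of $X_{d(j)}(a)$.

Colour the tagged nodes red. Recursively, colour a node red if the last edge before its birth was added after the restart and has a red target. Let $\cN$ be the event that no two rings up to $\tau$ coincide and the owner of $\tau$ is not red. Now fix all waiting times except $x=(x_j)_{j\in J}$. We regard $\cN$ as a subset of $(0,\infty)^J$ and write $y=\Phi(x)$.

\begin{lemma}\label{lem:change}
For almost every value of the fixed waiting times, each $\eta_j$ is a $1$-Lipschitz function of $x$ in the $\ell^1$ norm. Moreover, for measurable $f\ge0$,
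\begin{equation}\label{eq:area}
\int_{\cN}f(x)\,dx=\int\sum_{x\in\Phi^{-1}(y)}f(x)\,dy,
\end{equation}
and for almost every $y$ the sum has at most one term.
\end{lemma}

\begin{proof}
The clock times are order statistics of rings. By induction over the steps, increasing one $x_j$ by $h$ increases every $\sigma_i$, and $\tau$, by an amount in $[0,h]$. This gives the Lipschitz property.

At a point $x$ without ties, the order of the rings is locally constant. Trace $\tau$ back from its owner through successive parents. If the owner is red, we meet a tagged node $j$, and locally $\tau=\sigma_{j\vee s}+x_j+\text{const}$. Then $y_j$ is locally constant and $\det\Phi'=0$. If the owner is not red, we reach the restart without meeting a tagged node, so $\tau$ is locally constant. Since $\sigma_{j\vee s}$ depends only on the $x_i$ with $i<j$, the matrix $\Phi'$ is then triangular with diagonal entries $-1$. Thus $|\det\Phi'|=\one_{\cN}$ almost everywhere. The area formula for Lipschitz maps gives Eq.~(\ref{eq:area}), and shows that almost every $y$ has no preimage outside $\cN$.

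It remains to show that $\Phi$ is injective on $\cN$. Let $x,x'\in\cN$ have the same image, with $h=\tau(x')-\tau(x)\ge0$. In passing from $x$ to $x'$, every ring of a tagged node is delayed by exactly $h$. If $h=0$, all clock times agree by induction, and so $x=x'$.

Suppose that $h>0$, and use the colouring of $x$. We claim that each of $\sigma_s,\dots,\sigma_t,\tau$ is delayed by at most $h$, and by less than $h$ unless it is a ring of a red node. This holds for $\sigma_s$ and is preserved by node steps. Consider the $m$-th edge step after the restart, treating $\tau$ as a final edge step. By induction, the $m$ smallest rings under $x$ are delayed by at most $h$, and the last of them by less than $h$ if its owner is not red. The other $m-1$ are strictly earlier than the last under $x$. So the $m$-th smallest ring under $x'$ satisfies the claim. Applied to $\tau$, the claim gives $h<h$, a contradiction.
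\end{proof}

Let $\Gamma_s$ be the event that all time-steps in $[s,t]$ are good, and let $\cE_s=\Gamma_s\cap\{\tau-\sigma_t\le t^{-\kappa}\}$. Put $a_i=\lambda^{-1}\log(t/i)$. Applying (G1) along $i,2i,4i,\dots,t$, we find a constant $C_1$ such that
\begin{equation}\label{eq:age}
|\tau-\sigma_i-a_i|\le\eps:=C_1s^{-\kappa}\qquad\text{on $\cE_s$, for all } s\le i\le t.
\end{equation}
Given $\F_t$, the variable $\tau-\sigma_t$ is exponential with rate $H(t)$, and $H(t)\ge A_0c_0t$ on $\Gamma_s$. By Lemma~\ref{lem:good}, $\cE_s$ has overwhelming probability, uniformly in $t\ge s$.

\begin{lemma}\label{lem:upper}
There is $s_r\ge2$ such that, for $s_r\le s\le t$ and any sets of degrees $B_j$,
\[
\Prob\big(\Gamma_s,\ d_j(t)\in B_j\text{ for all }j\in J\mid\F_s,\xi\big)\le(1+Cs^{-\kappa})\prod_{j\in J}\pi_j.
\]
Here, with $d=d(j)$, each $\pi_j$ may be taken to be $e^{2A_d\eps}\Prob(X_d(a_{j\vee s}+\eps)\in B_j)$, or $1$, or $A_d/A_k$ if $B_j=\{k\}$.
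\end{lemma}

\begin{proof}
We first show that imposing $\cN\cap\cE_s$ costs only a factor $1+Cs^{-\kappa}$. Call the set of untagged nodes of degree zero the \emph{pool}. Record $\F_s$, the coins, and the clock times and edge targets up to $G_t$, but give each node that leaves the pool a new name and hide its label. The event in the lemma is determined by this record. Given the record, the nodes that leave the pool are successive uniform draws from it.

Fix a record in $\Gamma_s$. By (G2), the pool of $G_i$ has at least $c_0i/2$ nodes for $s\le i\le t$, provided that $s_r$ is large. In $G_i$, consider the conditional expected fraction of red nodes in the pool, and the conditional probabilities that the named untagged nodes are red. Let $\psi_i$ be the largest of these numbers, so that $\psi_s=0$. A uniform draw does not increase $\psi$, and neither does the birth of a node without a tagged parent. The birth at step $i$ of a child of a tagged node increases $\psi$ by at most $2/(c_0i)$. By (G3), at most $ri^{1-\kappa}$ such births occur before step $i$. Summing over dyadic blocks gives $\psi_t\le Cs^{-\kappa}$.

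Given $\F_t$, the owner of $\tau$ is chosen with weights $A_{d_j(t)}$. By (G2) and (G3), it is tagged with probability at most $Ct^{-\kappa}$. Also, $\tau-\sigma_t>t^{-\kappa}$ has probability at most $\exp(-ct^{1-\kappa})$. Hence, given the record, $\cN\cap\cE_s$ has probability at least $1-Cs^{-\kappa}\ge1/2$, as required.

The density of $x$ is the product of the factors $A_de^{-A_dx_j}$, with $d=d(j)$. On $\cE_s$, Eq.~(\ref{eq:age}) and $x_j=\eta_j-y_j>0$ show that the $j$-th factor is at most
\[
\min\Big\{A_d,\ e^{2A_d\eps}\,A_de^{-A_d(a_{j\vee s}+\eps-y_j)}\one_{y_j\le a_{j\vee s}+\eps}\Big\}.
\]
Apply Lemma~\ref{lem:change}, and integrate over $y$ and over the later waiting times, which are independent for different $j$. The second term of the minimum gives the first choice of $\pi_j$. The choice $\pi_j=1$ is obtained by removing $j$ from $J$ at the outset.

Finally, let $B_j=\{k\}$. If $d<k$, the condition $d_j(t)=k$ confines $y_j$ to an interval of length $w_{j,k}$, and the first term of the minimum gives $A_d/A_k$. If $d=k$, then $A_d/A_k=1$. If $d>k$, the event is empty.
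\end{proof}

\subsection{The upper bound}

Let each of $B_1,\dots,B_r$ be of the form $\{k_i\}$ or $(k_i,\infty)$, and put $m_i=\nu_{k_i}$ or $m_i=M_{k_i}$ accordingly. Let $Y$ count the $r$-tuples of distinct nodes of $G_t$ whose $i$-th member has degree in $B_i$. The expectations in Lemma~\ref{lem:main} are all of the form $\E Y$. Put $M=\min_iM_{k_i}$ and assume that $M\ge b$ for a fixed $b>0$. Constants may now depend on $b$.

Let $\varphi_i(a)=\Prob(X_0(a)\in B_i)$ for $a\ge0$, and $\varphi_i(a)=0$ for $a<0$. The sum $w_{0,0}+\dots+w_{0,k}$ has distribution function $\Prob(X_0(a)>k)$, density $A_k\Prob(X_0(a)=k)$, and Laplace transform $Q_k$ at $\lambda$. Also, $X_0$ stays at zero until time $h$ with probability $e^{-A_0h}$. Therefore
\begin{equation}\label{eq:phi}
pt\int_0^\infty\lambda e^{-\lambda a}\varphi_i(a)\,da=m_i,\qquad\varphi_i(a+h)\ge e^{-A_0h}\varphi_i(a)\quad(h\ge0).
\end{equation}
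The second relation allows us to compare sums with integrals. For $s\ge s_r$,
\[
\sum_{j=s}^{t-1}p(j)e^{2A_0\eps}\varphi_i(a_j+\eps)\le(1+Cs^{-\kappa})\,p\int_0^t\varphi_i\big(\lambda^{-1}\log(t/x)+\eps\big)dx\le(1+Cs^{-\kappa})m_i.
\]
Sum Lemma~\ref{lem:upper} over all tuples and average over the coins. This gives
\begin{equation}\label{eq:up}
\E[Y\one_{\Gamma_s}\mid\F_s]\le(1+Cs^{-\kappa})\prod_{i=1}^r(m_i+O_i),
\end{equation}
where $O_i$ is the sum of the $\pi_j$ for the set $B_i$ over the nodes of $G_s$. There are at most $s+1$ such nodes, and each has $A_{d(j)}\le Cs$. Choosing $\pi_j=A_{d(j)}/A_{k_i}$ or $\pi_j=1$, according to the form of $B_i$, we get $O_i\le Cs^2m_i/M$. Since all degrees in $G_t$ are less than $t$, we also have the deterministic bound $Y\le\prod_i(Ct^2m_i/M)$.

On the complement of $\Gamma_s$, let $l$ be the last bad time-step in $[s,t]$. Use Eq.~(\ref{eq:up}) at $l+1$ if $l<t$, and the deterministic bound if $l=t$. By Lemma~\ref{lem:good},
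\begin{equation}\label{eq:bad}
\E[Y\one_{\Gamma_s^c}]\le C\sum_{l\ge s}\Prob(l\text{ is bad})\,(1+l^2/M)^r\prod_im_i\le Cs^{-1}\prod_im_i.
\end{equation}
Taking $s=\max(s_r,\lceil M^{1/4}\rceil)$ in Eqs.~(\ref{eq:up}) and~(\ref{eq:bad}) yields
\begin{equation}\label{eq:upfinal}
\E Y\le(1+CM^{-\kappa/4})\prod_im_i.
\end{equation}
If $t<s_r$, this follows from the deterministic bound instead. We have proved part (ii) and the upper bound in part (i).

For the upper bound in part (iii), let all $k_i$ equal $k$. By Eq.~(\ref{eq:upfinal}), it suffices to consider sequences with $t\to\infty$ along which $M$ is bounded, so that $k\to\infty$. Fix $s$, and let $d<s<k$. The density of $w_{0,d}+\dots+w_{0,k}$ is $(Q_k/Q_{d-1})e^{\lambda a}\tilde f(a)$, where $Q_{-1}=1$ and $\tilde f$ is the density of a sum of independent exponentials with rates $A_d+\lambda,\dots,A_k+\lambda$. So at $a=a_s+\eps$, both $A_k\Prob(X_d(a)=k)$ and $\Prob(X_d(a)>k)$ are at most $C_sM\|\tilde f\|_\infty$, with $C_s$ depending on $s$. By Fourier inversion and dominated convergence,
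\[
\|\tilde f\|_\infty\le\int_{\mathbb R}\prod_{i=d}^k\Big(1+\frac{z^2}{(A_i+\lambda)^2}\Big)^{-1/2}dz\to0,
\]
because $\sum_iA_i^{-2}=\infty$ implies $\sum_i(A_i+\lambda)^{-2}=\infty$. The first choice of $\pi_j$ now gives $O_i=o(m_i)$, uniformly in $G_s$. Hence $\limsup R_k(t)\le1+Cs^{-\kappa}$, and we let $s\to\infty$.

\subsection{The lower bound}

Let all $k_i$ equal $k$. Put
\[
v_l=\frac{\lambda}{A_l+\lambda},\qquad L=t\exp\Big(-\sum_{l\le k}v_l\Big).
\]
As we shall see, $L$ is, on a logarithmic scale, the typical label of a node of degree $k$. From $Q_k=\prod_{l\le k}(1-v_l)$ we obtain
\begin{equation}\label{eq:L}
L\ge M\exp\Big(\tfrac12\sum_{l\le k}v_l^2\Big).
\end{equation}
We will prove that, for some $\gamma>0$ independent of $r$,
\begin{equation}\label{eq:low}
\E Y\ge(1-CL^{-\gamma})\prod_im_i.
\end{equation}
Since $L\ge M$, this gives the lower bound in part (i). It also gives the lower bound in part (iii). Indeed, there $\sum_lv_l^2=\infty$, so Eq.~(\ref{eq:L}) shows that $L\to\infty$ as $t\to\infty$, uniformly over $M\ge b$.

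We may assume that $L$ is large. Define $\cE_s$ and $\eps$ with $s=\lceil\sqrt L\,\rceil$, and let $I=\{j:s\le j\le L^{3/2},\ j<t\}$. Fix distinct $j_1,\dots,j_r\in I$, and condition on coins for which these nodes exist. Tag them, and apply Lemma~\ref{lem:change} to the process started from $G_1$. Let $h(x)=\prod_jA_0e^{-A_0x_j}$ be the density of $x$. Let $\chi$ be the conditional probability of $\cE_s^c$ given everything except $x$.

\emph{Finding preimages.} For $z\in(0,\infty)^J$, define $y(z)$ by $y_j(z)=a_j-2\eps-z_j$. Call $z$ \emph{admissible} if $|\eta_j(x)-a_j|\le2\eps$ for all $j\in J$ and all $x$ in the cube $z+[0,4\eps]^J$. In that case the continuous map $x\mapsto\eta(x)-y(z)$ sends the cube into itself. By Brouwer's theorem it has a fixed point $x$, and then $\Phi(x)=y(z)$ and $h(x)\ge e^{-4rA_0\eps}h(z)$.

Let $S$ be the set of $z$ for which $y(z)$, together with the later waiting times, gives $j_i$ a degree in $B_i$ for every $i$. By Eq.~(\ref{eq:area}), the conditional probability that $d_{j_i}(t)\in B_i$ for all $i$ is at least
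\[
e^{-4rA_0\eps}\int_S\one_{z\text{ admissible}}\,h(z)\,dz.
\]
Without the indicator, the integral has mean at least $\prod_i\varphi_i(a_{j_i}-2\eps)$, given the coins.

\emph{The inadmissible part.} If $z$ is not admissible, then $|\eta_j(x)-a_j|>2\eps$ for some $j$ and some $x$ in its cube. By the Lipschitz property and Eq.~(\ref{eq:age}), $\cE_s$ fails on $x+[0,\eps/r]^J$. Hence $\chi\ge c\eps^rh(z)$, and so
\[
h(z)\le C\eps^{-r/2}\chi^{1/2}h(z)^{1/2}.
\]
If $k\ge1$, each of the $r_1$ coordinates with $B_i=\{k\}$ is confined by $S$ to an interval of length $w_{j_i,k}$. Thus $\int_Sh^{1/2}$ is at most $C$ times the product of these lengths, and its $L^2$ norm is at most $CA_k^{-r_1}$. For $k=0$ the latter bound is trivial. The Cauchy--Schwarz inequality now gives
\begin{multline}\label{eq:tuple}
\Prob\big(\xi_{j_i}=1\text{ and }d_{j_i}(t)\in B_i\text{ for all }i\big)\\
\ge(1-C\eps)\prod_ip(j_i)\varphi_i(a_{j_i}-2\eps)-C\eps^{-r/2}A_k^{-r_1}\Prob(\cE_s^c)^{1/2}.
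\end{multline}
There are at most $L^{3r/2}$ tuples, $\Prob(\cE_s^c)$ decays faster than any power of $L$, and $A_k^{-r_1}\le C\prod_im_i$. So the last terms in Eq.~(\ref{eq:tuple}) add up to at most $CL^{-1}\prod_im_i$.

\emph{Summing the main terms.} Let $\zeta_i$ have density $pt\lambda e^{-\lambda a}\varphi_i(a)/m_i$. Comparing the sum with an integral by Eq.~(\ref{eq:phi}), we get
\begin{equation}\label{eq:sum}
\sum_{j\in I}p(j)\varphi_i(a_j-2\eps)\ge(1-C\eps)\,m_i\,\Prob\big(s\le te^{-\lambda(\zeta_i+2\eps)}\le L^{3/2}\big).
\end{equation}
The variable $\lambda\zeta_i$ is a sum of independent exponentials with means $v_0,\dots,v_k$, plus one more of mean $1$ if $B_i=(k,\infty)$. By Eq.~(\ref{eq:L}), $\sum_{l\le k}v_l^2\le2\log L+C$. Hence, for $|u|\le1/2$,
\[
\E\exp\Big(u\big(\lambda\zeta_i-\textstyle\sum_{l\le k}v_l\big)\Big)\le C\exp\Big(u^2\sum_{l\le k}v_l^2\Big)\le CL^{2u^2}.
\]
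Taking $u=\pm1/16$ shows that $te^{-\lambda\zeta_i}\in[L^{3/4},L^{5/4}]$ with probability at least $1-CL^{-1/128}$. The probability in Eq.~(\ref{eq:sum}) is at least as large.

Finally, Eq.~(\ref{eq:phi}) implies $pt\varphi_i(a)\le Cm_ie^{\lambda a}$. Each term of the sum in Eq.~(\ref{eq:sum}) is therefore at most $Cm_i/j\le Cm_iL^{-1/2}$. Requiring the labels $j_i$ to be distinct removes fewer than $r$ terms from each sum. Summing Eq.~(\ref{eq:tuple}) over the tuples now gives Eq.~(\ref{eq:low}). Lemma~\ref{lem:main} follows, with $\gamma=\min(\kappa/4,1/128)$. \qed

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Here $A_k\to\infty$, and in particular $\inf_kA_k>0$. The network $G_i$ has either at least $\sqrt i$ nodes or a node of degree at least $\sqrt i-1$. So for any $h$ there is a deterministic $s_0$ such that $H(i)\ge h$ for all $i\ge s_0$. Let $i_*$ be the last $i$ with $N(i)<pi/2$, or zero if there is none. It has an exponential tail. Choose $h\ge16\lambda$ so large that $\E e^{16\lambda i_*/h}<\infty$.

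Given the sequence of networks, the increments $\sigma_{i+1}-\sigma_i$ are independent, and each is either zero or exponential with rate $H(i)$. Hence, for $l\ge s_0$,
\[
\E e^{8\lambda(\sigma_l-\sigma_{s_0})}\le\E\exp\Big(16\lambda\sum_{i=s_0}^{l-1}\frac1{H(i)}\Big)\le Cl^C\,\E e^{16\lambda i_*/h}\le Cl^C.
\]
For $s_0\le j\le t$, let $l$ be the last bad time-step in $(j,t]$, with $l=j$ if there is none. By (G1), $\sigma_t-\sigma_l\le a_j+C$. Summing over the values of $l$, and using the Cauchy--Schwarz inequality and Lemma~\ref{lem:good}, we obtain
\begin{equation}\label{eq:clock}
\E e^{4\lambda(\sigma_t-\sigma_j)}\le C(t/j)^4\Big(1+\sum_ll^C\,\Prob(l\text{ is bad})^{1/2}\Big)\le C(t/j)^4.
\end{equation}

If $k<s_0$, then $M_k\ge ct$ and the lemma is trivial. If $t<s_0\le k$, then $n_{>k}(t)=0$. So let $k,t\ge s_0$. For a label $j<t$, put $j'=j\vee s_0$ and $S_j=w_{j,s_0}+\dots+w_{j,k}$. Node $j$ has degree less than $s_0$ at clock time $\sigma_{j'}$, so $d_j(t)>k$ implies $S_j\le\sigma_t-\sigma_{j'}$. Since $\log(1+4x)\ge4\log(1+x)-8x^2$ for $x\ge0$ and $\sum_iA_i^{-2}<\infty$,
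\[
\E e^{-4\lambda S_j}=\prod_{i=s_0}^k(1+4\lambda/A_i)^{-1}\le CQ_k^4.
\]
Together with Eq.~(\ref{eq:clock}) and the Cauchy--Schwarz inequality, this gives
\[
\Prob(S_j\le\sigma_t-\sigma_{j'})\le\E e^{2\lambda(\sigma_t-\sigma_{j'}-S_j)}\le C(tQ_k/j')^2.
\]
Summing over $j$ proves the lemma. \qed

\begin{thebibliography}{00}

\bibitem{ars}
Alves, C., Ribeiro, R. \& Sanchis, R. (2021) Preferential attachment random graphs with edge-step functions. {\em Journal of Theoretical Probability}, \textbf{34}(1), 438--476.

\bibitem{asmussen}
Asmussen, S. (2003) {\em Applied Probability and Queues}, 2nd edition. Springer, New York.

\bibitem{ak}
Athreya, K.~B. \& Karlin, S. (1968) Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. {\em Annals of Mathematical Statistics}, \textbf{39}, 1801--1817.

\bibitem{bb}
Banerjee, S. \& Bhamidi, S. (2020) Persistence of hubs in growing random networks. arXiv:2004.13785.

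\bibitem{bbc}
Banerjee, S., Bhamidi, S. \& Carmichael, I. (2018) Fluctuation bounds for continuous time branching processes and nonparametric change point detection in growing networks. arXiv:1808.02439.

\bibitem{bollobas}
Bollob\'as, B., Riordan, O., Spencer, J. \& Tusn\'ady, G. (2001) The degree sequence of a scale-free random graph process. {\em Random Structures \& Algorithms}, \textbf{18}(3), 279--290.

\bibitem{bl}
Brightwell, G. \& Luczak, M. (2010) Vertices of high degree in the preferential attachment tree. arXiv:1012.5550.

\bibitem{csv}
Choi, J., Sethuraman, S. \& Venkataramani, S.~C. (2014) A scaling limit for the degree distribution in sublinear preferential attachment schemes. arXiv:1402.4088.

\bibitem{chj}
Chung, F., Handjani, S. \& Jungreis, D. (2003) Generalizations of Polya's urn problem. {\em Annals of Combinatorics}, \textbf{7}, 141--153.

\bibitem{davis}
Davis, B. (1990) Reinforced random walk. {\em Probability Theory and Related Fields}, \textbf{84}, 203--229.

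\bibitem{dm}
Dereich, S. \& M\"orters, P. (2009) Random networks with sublinear preferential attachment: Degree evolutions. {\em Electronic Journal of Probability}, \textbf{14}, 1222--1267.

\bibitem{gao}
Gao, F., van~der Vaart, A., Castro, R. \& van~der Hofstad, R. (2017) Consistent estimation in general sublinear preferential attachment trees. {\em Electronic Journal of Statistics}, \textbf{11}(2), 3979--3999.

\bibitem{pss}
Pham, T., Sheridan, P. \& Shimodaira, H. (2021) Nonparametric estimation of the preferential attachment function from one network snapshot. arXiv:2103.01750.

\bibitem{rudas}
Rudas, A., T\'oth, B. \& Valk\'o, B. (2007) Random trees and general branching processes. {\em Random Structures \& Algorithms}, \textbf{31}(2), 186--202.

\end{thebibliography}

\end{document}
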